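# Limit laws of imputed local M–smoothers for all bandwidth ratios and nonsmooth scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust regression estimator that predicts the missing responses and then applies a local $M$–fit to the completed sample. Responses are missing at random and errors are symmetric. Boente, González–Manteiga and Pérez–González proved asymptotic normality for twice differentiable scores, when the two bandwidths have the same order or the prediction error is negligible.

We obtain the pointwise limit law for every limiting ratio of the bandwidths. The result covers polynomial fits of any degree, kernel and nearest neighbor predictors, and bounded monotone scores that behave like $\mathrm{sign}(t)|t|^\alpha$ at the origin, $0\le\alpha\le1$. The predictor need not be consistent. Besides local regularity conditions, we assume compactly supported kernels and an approximation error at most of the order of the stochastic error. When the predictor has a bandwidth of smaller order, we also assume finite Fisher information.

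For $\alpha=1$ the limit is always normal. For $\alpha<1$, which includes the imputed local median, there are non-normal limits and new rates of convergence.

*Key words and phrases:* Asymptotic Distribution, Imputation, Local Median, Missing Data, Nearest Neighbors, Robust Estimation.

## 1 Introduction

Consider independent observations from the model

$$y_i=m(x_i)+\sigma(x_i)\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $x_i\in\mathbb R^d$ has density $f_X$, and $\varepsilon_i$ is independent of $x_i$ with a symmetric distribution $F_0$. When some responses are missing, one can predict them by a smoother with bandwidth $h$ and then smooth the completed sample with a second bandwidth $\gamma$. Chu and Cheng (1995) and González–Manteiga and Pérez–González (2004) analyzed least squares versions of this procedure.

Boente, González–Manteiga and Pérez–González (2009), hereafter BGP, introduced a robust version, the imputed local $M$–smoother. Their main result, Proposition 4.2.1, gives its asymptotic normality for a twice differentiable score in two situations. In the first, the predictor is uniformly more accurate than the final estimator. In the second, the predictor is a smooth $M$–smoother, $\gamma/h$ has a finite positive limit, and the predictor attains the pointwise rate uniformly on fixed neighborhoods. Luo, Zhang and Xu (2014) later obtained normal limits for local linear $M$–estimators with missing responses. For complete data, the choice of score has been studied by Chichignoud and Lederer (2014) and Young, Shah and Samworth (2026).

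Two common choices lie outside the theorem of BGP. One is imputation from a few nearby donors, for which the predictor is inconsistent. Limit theorems for such imputations are known for marginal means and quantiles (Abadie and Imbens, 2006; Shao and Wang, 2008), and Lin, Ding and Han (2023) treat means with a growing number of donors. The other choice is the local median. Its score jumps at the origin, which is where the residuals of accurately imputed values accumulate.

The aim of this paper is a limit theorem that covers these choices and all relative sizes of $h$ and $\gamma$. If the score behaves like $\mathrm{sign}(t)|t|^\alpha$ near zero, the outcome under the assumptions of Section 4 is as follows.

| Bandwidths | $\alpha=1$ | $0\le\alpha<1$ |
|---|---|---|
| $nh^d$ bounded | normal, variance given by a Poisson process | the same |
| $nh^d\to\infty$, $\gamma/h\to\infty$ | normal | normal, with an inflation factor |
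| $\gamma/h\to\kappa\in(0,\infty)$ | normal (the case of BGP) | $L^{1+\alpha}$ fit to a Gaussian field |
| $\gamma/h\to0$ | normal | normal if $\alpha=0$; otherwise a non-normal term of order $(n\gamma^d)^{-1/(2\alpha)}$ is added |

For local constant fits, we also show that $\alpha=1$ is necessary for normality to hold for all bandwidths and all local shapes of $m$.

The first two rows cannot in general be obtained by linearizing the score at the imputed values. We instead prove a central limit theorem for $m\equiv0$ and use equivariance and contiguity to move away from this case. This use of contiguity comes from the theory of rank statistics (Hájek and Šidák, 1967; Jurečková, 1969).

Section 2 defines the estimators. Sections 3 and 4 treat the simplified and the imputed smoother, Section 5 has some final comments, and the Appendix contains the proofs.

## 2 Robust Smoothers

Let $\delta_i$ indicate that $y_i$ is observed, and suppose that

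$$P(\delta_i=1\mid y_i,x_i)=p(x_i). \tag{2}$$

Fix an integer $q\ge0$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $q$, and let $U(z)$ be the vector of its monomials, with first entry 1. The equivalent kernel of a probability density $K$ is

$$K^*(z)=e_1^{T}\Big(\int KUU^{T}\Big)^{-1}U(z)K(z).$$

Thus $\int K^*=1$, and $K^*=K$ if $q=0$. We write $B$ for the closed unit ball, $|B|$ for its volume, $\|\cdot\|$ for the $L^2$ norm, and $[t]^\alpha=\mathrm{sign}(t)|t|^\alpha$.

### 2.1 Simplified Smoother

For *kernel weights*, put $H(v)=h$. For *nearest neighbor weights*, let $H(v)$ be the distance from $v$ to its $k$th nearest complete case. The donors of $v$ are
$$D(v)=\{j:\delta_j=1,\ |x_j-v|\le H(v)\}.$$
The simplified smoother (SLMS) is

$$\widehat m_S(v)=T\big((z_j,y_j)_{j\in D(v)}\big),\qquad z_j=\frac{x_j-v}{H(v)},$$

where $T$ is a measurable rule that ignores the order of the pairs. It may be undefined for some designs $(z_j)$, and it is undefined if there are no donors. We require equivariance.

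**P1.** $T\big((z_j,ay_j+P(z_j))_j\big)=aT\big((z_j,y_j)_j\big)+P(0)$ for all $a\ne0$ and $P\in\mathcal P$.

The main examples are $M$–fits. Let $\rho_1$ be a primitive of a nondecreasing odd score $\psi_1$. When $\sum K(z_j)U(z_j)U(z_j)^T$ is nonsingular, let $T_s$ be the value at zero of the polynomial that minimizes

$$\sum_jK(z_j)\,\rho_1\Big(\frac{y_j-P(z_j)}{s}\Big),\qquad P\in\mathcal P .$$

If there are several minimizers, we take their centroid. The choice $\psi_1=\mathrm{sign}$ gives the *local $L^1$ fit*, which needs no scale and is the local median when $q=0$. For other scores, $s$ can be the *local MAD*, the $K$–weighted median of the absolute residuals of the $L^1$ fit. If the MAD is zero, we keep the $L^1$ fit. Both rules satisfy **P1**.

### 2.2 Imputed Smoother

Put $\widehat y_i=y_i$ if $\delta_i=1$, and $\widehat y_i=\widehat m_S(x_i)$ otherwise. Records whose prediction is undefined are omitted. Let $L$ be a kernel, $\rho$ a primitive of a score $\psi$, and $\widehat s$ an estimator of $\sigma(x)$. The imputed local $M$–smoother (ILMS) is $\widehat m_I(x)=\widehat P(0)$, where $\widehat P$ is any measurable minimizer of

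$$\sum_iL(u_i)\,\rho\Big(\frac{\widehat y_i-P(u_i)}{\widehat s}\Big),\qquad u_i=\frac{x_i-x}{\gamma},\quad P\in\mathcal P. \tag{3}$$

For $q=0$ and kernel weights, this is the estimator of BGP.

## 3 Asymptotic Properties of the SLMS

We use the following assumptions. The third is a condition on a generic score $\varphi$.

**H1.** $K$ and $L$ are bounded probability densities that vanish outside $B$.

**H2.** $F_0$ is continuous and symmetric about zero.

**H3.** $\varphi$ is odd, nondecreasing and bounded. Near $(a,s)=(0,1)$, the function $E\varphi((\varepsilon+a)/s)$ has a partial derivative in $a$. This derivative is continuous at $(0,1)$, with value $A(\varphi)>0$.

The differentiability in **H3** holds if $\varphi$ has a bounded continuous derivative. It also holds, with no smoothness of $\varphi$, if $F_0$ has a bounded continuous density.

Consider a sequence of deterministic arrays $(z_j,a_j,\sigma_j)_{j\le k}$ with $z_j\in B$, together with numbers $r\to0$. Call it *regular* if $\max|\sigma_j-1|\to0$ and, for some constant $C$,

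$$k\ge\frac1{Cr^2},\qquad \max|a_j|\le Cr,\qquad \lambda_{\min}\Big(\frac1k\sum_jK(z_j)U(z_j)U(z_j)^T\Big)\ge\frac1C .$$

Let $w_j=e_1^T\{\sum_lK(z_l)U(z_l)U(z_l)^T\}^{-1}U(z_j)K(z_j)$ be the least squares weights, and put $y_j=a_j+\sigma_j\varepsilon_j$. The next property is needed only when the number of donors grows.

**P2.** There is a bounded odd function $\chi$ with $\tau^2=E\chi^2(\varepsilon)>0$ such that, along every regular sequence, $T$ is defined and

$$T=\sum_jw_j\{a_j+\chi(\varepsilon_j)\}+o_p(r),\qquad E\min(|T|,1)^4=O(r^4). \tag{4}$$

**Proposition 3.1.** *Assume **H1** and **H2**, and let $\psi_1$ satisfy **H3**. Put $\chi=\psi_1/A(\psi_1)$.*

*a) For every sequence $\eta\to0$, the expansion in (4) holds for $T_s$ uniformly in $|s-1|\le\eta$, and the moment bound holds for $\sup_{|s-1|\le\eta}|T_s|$. In particular, the local $L^1$ fit satisfies **P2** if the sign function satisfies **H3**.*

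*b) If the sign function satisfies **H3** and $|\varepsilon|$ has the unique median 1, the $M$–fit with the local MAD satisfies **P2**.*

## 4 Asymptotic Properties of the ILMS

### 4.1 Asymptotic Distribution

Fix $x$ and write

$$g=p(x)f_X(x),\quad \omega=\frac{1-p(x)}{p(x)},\quad N=ng\gamma^d,\quad \lambda_n=ngh^d,\quad \kappa_n=\frac\gamma h .$$

For nearest neighbor weights, $h$ is defined by $\lambda_n|B|=k$. There are four cases:

- (a) $\lambda_n\to\lambda\in[0,\infty)$;
- (b) $\lambda_n\to\infty$ and $\kappa_n\to\infty$;
- (c) $\kappa_n\to\kappa\in(0,\infty)$;
- (d) $\kappa_n\to0$.

In (a)–(c), put $r_n=N^{-1/2}$ and $b_n=\gamma$. In (d), with $\alpha$ as in **N2** below, put
$$r_n=\max\{\lambda_n^{-1/2},N^{-1/(2\alpha)}\},\qquad b_n=h,$$
where $N^{-1/(2\alpha)}$ means zero if $\alpha=0$. In that case we also suppose that $\lambda_n^{-1/2}/r_n\to\theta_1$ and $N^{-1/(2\alpha)}/r_n\to\theta_2$. Every sequence of bandwidths has a subsequence that falls under one of the four cases.

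**N1.** $\sigma$, $p$ and $f_X$ are positive and continuous at $x$. Moreover, $\widehat s\to\sigma(x)$ in probability, $h\to0$, $\gamma\to0$ and $N\to\infty$.

**N2.** $\psi$ satisfies **H3**, and $\psi(t)/t^\alpha\to c<\infty$ as $t\downarrow0$, for some $\alpha\in[0,1]$. If $\alpha<1$, then $c>0$ and $p(x)<1$.

**N3.** $T$ satisfies **P1**. In cases (b)–(d) it satisfies **P2**.

**N4.** If $\alpha=0$, or if nearest neighbor weights are used, $K$ and $L$ are Lipschitz on $B$ and positive in its interior.

**N5.** For some $P_n\in\mathcal P$ with $P_n(0)=m(x)$ and some continuous $\mu$,
$$\frac{m(x+b_nu)-P_n(u)}{\sigma(x)r_n}\longrightarrow\mu(u)\quad\text{locally uniformly}.$$
The function $m$ may depend on $n$.

**N6.** In cases (a) and (b), $F_0$ has an absolutely continuous density $f$, and $\ell=-f'/f$ satisfies $E\ell^2(\varepsilon)<\infty$.

Write $A=A(\psi)$. Let $(W_\psi,W_\chi)$ be a bivariate Gaussian white noise on $\mathbb R^d$ whose covariance per unit volume is that of $(\psi(\varepsilon),\chi(\varepsilon))$.

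**Proposition 4.1.1.** *Under **H1**, **H2** and **N1** to **N6**,*

$$\frac{\widehat m_I(x)-m(x)}{\sigma(x)\,r_n}\xrightarrow{\ \mathcal D\ }\Theta ,$$

*where $\Theta$ is as follows.*

*(a) Take a Poisson process of intensity $\lambda$ on $\mathbb R^d$ with independent responses $\varepsilon_j\sim F_0$. Compute $\widehat m_S$ from it, with $h=1$ or with the same $k$. Put $\Psi(z)=\psi(\widehat m_S(z))$, and $\Psi(z)=0$ where $\widehat m_S$ is undefined. Then $\Theta\sim\mathcal N\big(\int L^*\mu,\ \|L^*\|^2V/A_*^2\big)$, with*

$$V=E\psi^2(\varepsilon)+\omega E\Psi^2(0)+2\omega E\Big[\Psi(0)\sum_{j\in D(0)}\psi(\varepsilon_j)\Big]+\omega^2\lambda\int E[\Psi(0)\Psi(z)]\,dz,$$

$$A_*=A+\omega E\Big[\Psi(0)\sum_{j\in D(0)}\ell(\varepsilon_j)\Big]\ \ge A .$$

*(b) $\Theta\sim\mathcal N\big(\int L^*\mu,\ \|L^*\|^2v\big)$. If $\alpha=1$, then $v=E\{\psi(\varepsilon)+\omega c\chi(\varepsilon)\}^2/(A+\omega c)^2$. If $\alpha<1$, then $v=\tau^2C_\alpha$, with*

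$$C_\alpha=\frac{\|K^*\|^2}{(E|\xi_0|^{1+\alpha})^2}\int E\big([\xi_0]^\alpha[\xi_z]^\alpha\big)\,dz .$$

*Here $(\xi_0,\xi_z)$ is a standard bivariate normal pair with correlation $\varrho(z)=\|K^*\|^{-2}\int K^*(u)K^*(u+z)\,du$.*

*(c) Let $Y(u)=\int\kappa^dK^*(\kappa(v-u))\,\{\mu(v)\,dv+W_\chi(dv)\}$. If $\alpha=1$, then*

$$\Theta=\frac{\int L^*\,dW_\psi+A\int L^*\mu+\omega c\int L^*Y}{A+\omega c}.$$

*If $\alpha<1$, then $\Theta$ is the value at zero of the almost surely unique minimizer of $\int L\,|Y-P|^{1+\alpha}$ over $P\in\mathcal P$.*

*(d) Let $Y_0\sim\mathcal N\big(\int K^*\mu,\ \theta_1^2\tau^2\|K^*\|^2\big)$ be independent of $W_\psi$. Then*

$$\Theta=\begin{cases}\big(\int L^*\,dW_\psi+\omega c\int K^*\mu\big)/(A+\omega c),&\alpha=1,\\ Y_0+\theta_2P^\dagger(0),&0<\alpha<1,\\ Y_0,&\alpha=0,\end{cases}$$

*where $P^\dagger\in\mathcal P$ is the unique solution of $\omega c\int LQ\,[P^\dagger]^\alpha=\int LQ\,dW_\psi$ for all $Q\in\mathcal P$.*

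*In (c) and (d), the predictor at $v$ may also be $T_s$ with $s=\widehat s(v)$, where $\psi_1$ satisfies **H3** and $\widehat s(v)$ is any estimator with $\sup_{|v-x|\le\gamma}|\widehat s(v)-\sigma(x)|\to0$ in probability.*

**Remark 4.1.1.** Take $q=0$ and $\gamma n^{1/(d+2)}\to\beta$. If $m$ is Lipschitz with directional derivatives $m'(x,u)$, then **N5** holds in case (c) with $\mu(u)=\beta^{1+d/2}g^{1/2}m'(x,u)/\sigma(x)$. With $\alpha=1$, $c=\psi'(0)$ and $\chi=\psi_1/A(\psi_1)$, case (c) gives the bias and variance in Proposition 4.2.1(ii) of BGP. Their uniform rate condition on the predictor and their hypothesis that $\widehat m_I(x)$ is consistent are not needed. We take $p$ to be continuous at $x$, as their proof does. Case (d) with $\alpha=1$ gives the variance in their part (i).

For general $q$ and $m$ of class $C^{q+1}$, **N5** holds in (a)–(c) whenever $n\gamma^{d+2q+2}$ converges. The rate $n^{-(q+1)/(2q+2+d)}$ is therefore covered.

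**Remark 4.1.2.** Let $d=1$ and $q=0$, and copy each missing response from the nearest complete case. Then $A_*=(1+\omega)A$. The Voronoi cell that contains the origin has mean length $3/(2\lambda)$, so $V=(1+3\omega+\frac32\omega^2)E\psi^2(\varepsilon)$. For every admissible score, this imputation multiplies the variance of the complete case estimator by $\{3-p^2(x)\}/2$. The same factor appears for means in Abadie and Imbens (2006).

**Remark 4.1.3.** The constant $C_\alpha$ has the form found by Breuer and Major (1983). If $c_j$ are the coefficients of $[t]^\alpha$ in the orthonormal Hermite basis, then
$$C_\alpha=\|K^*\|^2\sum_{j\ \mathrm{odd}}(c_j/c_1)^2\int\varrho^j .$$
The first term equals 1. Each integral is positive, because the Fourier transform of $\varrho$ is nonnegative and positive near zero. Hence $C_\alpha>1$ for $\alpha<1$. For the median, $C_0=\|K^*\|^2\int\arcsin\varrho$, which equals $\pi-2$ when $d=1$, $q=0$ and $K$ is uniform.

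### 4.2 Failure of Asymptotic Normality

**Proposition 4.2.1.** *In Proposition 4.1.1, let $\alpha<1$.*

*i) In case (d), if $\alpha>0$ and $\theta_2>0$, then $\Theta$ is not normal.*

*ii) In case (c) with $q=0$, for every admissible $K$, $L$ and $\kappa$ there is a smooth $\mu$ with $\mu(0)=0$ for which $\Theta$ is not normal.*

*iii) In case (c), let $d=1$, $q=0$, $\alpha=0$, $\mu=0$ and $\kappa\le1$, and let $K$ and $L$ be uniform on $[-1,1]$. Then*

$$\Theta\ \overset{\mathcal D}=\ \frac\tau2\sqrt{\kappa(2-\kappa)}\;\xi+\frac{\tau\kappa}{\sqrt8}\,(R-R'),$$

*where $\xi,R,R'$ are independent, $\xi$ is standard normal, and $R,R'$ are lengths of standard normal vectors in $\mathbb R^3$. This law is not normal.*

**Remark 4.2.1.** When $\gamma\asymp n^{-1/(d+2)}$, the drift in ii) is produced by a sequence of regression functions with a common Lipschitz constant. Part iii) applies to a constant regression function with normal errors and the local median in both stages, in which case $\tau=1/\{2f(0)\}$.

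## 5 Concluding Remarks

Under the stated assumptions, the imputed local $M$–smoother is asymptotically normal for all bandwidth ratios when the score has a finite slope at zero, even if each imputation uses a single donor. For the local constant estimator and scores satisfying **N2**, a finite slope is also necessary for normality under all bandwidths and drifts. The imputed median already fails to be normal for the natural choice $h=\gamma$ with uniform kernels.

The results are pointwise and rely on symmetric errors. We have not determined whether **N6** can be weakened, and we do not treat data-driven bandwidths or a redescending score in the second stage.

## A Appendix: Proofs

The letters $C$ and $c'$ denote positive constants that may change from line to line. We use two standard facts about finite convex random functions on a Euclidean space.

- If they converge in finite-dimensional distributions to a function with an almost surely unique minimizer, their minimizers converge in distribution (Davis, Knight and Liu, 1992).
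- If they differ pointwise by $o_p(1)$ from quadratics with tight linear terms and uniformly bounded, uniformly positive Hessians, the minimizers differ by $o_p(1)$ (Hjort and Pollard, 1993).

The first lemma is a case of the maximal inequalities of Pollard (1990).

**Lemma A.1.** *Let $X_j(s)$ be independent processes on an interval, with monotone paths and $\sup_s|X_j(s)|\le F_j$. Then*
$$E\sup_s\Big|\sum_j\{X_j(s)-EX_j(s)\}\Big|^2\le C\sum_jEF_j^2 .$$

PROOF. Symmetrize and condition on the paths. After changing signs, all paths are nondecreasing. The function $G=\sum F_jX_j$ is monotone, its range has length at most $2\sum F_j^2$, and
$$\sum_j\{X_j(s)-X_j(s')\}^2\le2|G(s)-G(s')|.$$
The curve $(X_j(s))_j$ is therefore covered by $1+4/t^2$ balls of radius $t(\sum F_j^2)^{1/2}$. The chaining bound for Rademacher sums gives the claim. □

**Lemma A.2.** *Assume **H2**, and let $\varphi$ satisfy **H3**. Let $r\to0$, $\eta\to0$, $k\ge1/(Cr^2)$, $|v_j|\le C/k$, $|a_j|\le Cr$ and $\max|\sigma_j-1|\to0$. Then*
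$$\sup_{|s-1|\le\eta}\Big|\sum_{j\le k}v_j\Big\{\varphi\Big(\frac{a_j+\sigma_j\varepsilon_j}s\Big)-\varphi(\varepsilon_j)-A(\varphi)a_j\Big\}\Big|=o_p(r).$$

PROOF. By symmetry and **H3**, the expression in braces has mean $o(r)$, uniformly in $j$ and $s$. The difference of its first two terms is monotone in $s$. It is bounded by the oscillation of $\varphi$ on an interval $\varepsilon_j\pm o(1)(1+|\varepsilon_j|)$. This oscillation tends to zero in $L^2$, since $\varphi$ has countably many jumps and $F_0$ is continuous. Apply Lemma A.1. □

PROOF OF PROPOSITION 3.1. a) Write $U_j=U(z_j)$, $M=k^{-1}\sum K(z_j)U_jU_j^T$ and
$$F(b,s)=\frac1k\sum_jK(z_j)U_j\,\psi_1\Big(\frac{y_j-b^TU_j}s\Big).$$
For fixed $t$, Lemma A.2 gives, uniformly in $|s-1|\le\eta$,
$$F(rt,s)=A(\psi_1)\Big[\frac1k\sum_jK(z_j)U_j\{a_j+\chi(\varepsilon_j)\}-rMt\Big]+o_p(r).$$
Integrate along rays, using monotonicity to control the Riemann sums. For any random choice of $s$ in this range, this approximates the convex criterion by a quadratic. The second convexity fact gives the expansion, uniformly in $s$.

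For the moment bound, fix a small $\epsilon>0$. By **H3** there are $t_0,\eta_0>0$ such that eventually
$$|EF(b,s)+A(\psi_1)Mb|\le\epsilon|b|+Cr\qquad(|b|\le t_0,\ |s-1|\le\eta_0).$$
By convexity, a minimizer $\widehat b$ satisfies $(\widehat b-b)^TF(b,s)\ge0$ for all $b$.

Suppose $|\widehat b|\ge2t$, where $C'r\le t\le t_0$ and $C'$ is large. Choose $e$ in a fixed $\epsilon$–net of the unit sphere, within $\epsilon$ of $\widehat b/|\widehat b|$. The direction of $\widehat b-te$ is within $O(\epsilon)$ of $e$, so its inner product with $EF(te,s)$ is at most $-c't$. Hence $|F(te,s)-EF(te,s)|\ge c't$.

The supremum of this deviation over $s$ has mean $O(k^{-1/2})$ by Lemma A.1. The bounded differences inequality now gives

$$P\Big(\sup_{|s-1|\le\eta_0}|\widehat b|\ge2t\Big)\le Ce^{-c'kt^2},\qquad C'r\le t\le t_0. \tag{A.1}$$

Integration proves the moment bound.

b) Apply (A.1) to the $L^1$ fit, and Hoeffding's inequality to the weighted distribution function of the $|y_j|$. For each fixed $\eta>0$, the MAD lies outside $[1-\eta,1+\eta]$ with probability $O(e^{-c'k})=O(r^4)$. The claim follows from a) and (A.1). □

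**Lemma A.3.** *In case (c) with $\alpha=0$, the minimizer of $\int L|Y-P|$ over $\mathcal P$ is almost surely unique.*

PROOF. By **N4**, $E\{Y(u)-Y(u')\}^2\le C|u-u'|$ on $B$. So $Y$ has a version that is Hölder continuous with exponent $1/3$.

Suppose $P_1\ne P_2$ are minimizers, and put $P=(P_1+P_2)/2$ and $R=P_1-P_2$. Equality in the triangle inequality gives $(Y-P_1)(Y-P_2)\ge0$ on $B$. Every zero of $Y-P$ is therefore a zero of $R$. These zeros form a null set, so
$$\int LQ\,\mathrm{sign}(Y-P)=0\qquad\text{for all }Q\in\mathcal P .$$
If $q=0$ or $d=1$, some $Q\in\mathcal P$ has the sign of $Y-P$ almost everywhere, which is a contradiction. This is Jackson's classical argument.

Let $d\ge2$ and $q\ge1$, and fix $J>6q\dim\mathcal P$. Taking $Q=1$ shows that $Y-P$ changes sign. Hence $B$ contains $J$ disjoint compact segments with rational endpoints, such that each contains a common zero of $Y-P$ and $R$, and $R$ vanishes identically on none of them. By countability, we may fix the segments and an integer $M$, and restrict to the event that:

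- the coefficients of $P$ and $R$, and the Hölder constant of $Y$, are at most $M$ in absolute value;
- $\sup|R|\ge1/M$ on each segment.

Take an $\epsilon$–net of such pairs $(P,R)$, of size $O(\epsilon^{-2\dim\mathcal P})$. For a pair $(P',R')$ in the net, Remez's inequality shows that $\{|R'|\le C\epsilon\}$ meets each segment in at most $q+1$ intervals of length $O(\epsilon^{1/q})$. On our event, for some pair in the net and some choice of one interval per segment, $|Y-P'|\le C\epsilon^{1/(3q)}$ at the $J$ midpoints.

Distinct translates of $K^*$ are linearly independent. By compactness, the values of $Y$ at such midpoints have a uniformly bounded joint density. The event thus has probability $O(\epsilon^{J/(3q)-2\dim\mathcal P})$. Let $\epsilon\to0$. □

PROOF OF PROPOSITION 4.1.1.

*Step 1. Reductions.* By equivariance, take $x=0$, $\sigma(0)=1$ and $P_n=0$. Write $r=r_n$. Choose $\eta\to0$ such that $|\widehat s-1|\le\eta$ with probability tending to one, and likewise for the scales $\widehat s(v)$ if they are used.

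With probability tending to one, every record and donor used in (3) lies in the ball of radius $4\max(h,\gamma)$. For nearest neighbor weights this holds as soon as the ball of half that radius contains $k$ complete cases.

The probability $\pi_n$ of the larger ball tends to zero, and the total variation distance between $\mathrm{Bin}(n,\pi_n)$ and $\mathrm{Poisson}(n\pi_n)$ is at most $\pi_n$. We may thus replace the sample in this ball by a Poisson process. Extend it to $\mathbb R^d$, with $m=0$ outside the ball and with $\sigma,p,f_X$ equal there to their values at zero.

The complete and incomplete cases now form independent Poisson processes. Their intensities are $\{1+o(1)\}ng$ and $\{\omega+o(1)\}ng$, and $\sigma=1+o(1)$, all uniformly on $\mathbb R^d$. Also $\sup|m|=O(r)$.

For $P,Q\in\mathcal P$, define
$$S(P,s;Q)=\sum_iL(u_i)Q(u_i)\,\psi\Big(\frac{\widehat y_i-rP(u_i)}s\Big)=S^0+S^1,$$
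where $S^0$ collects the complete cases and $S^1$ the imputed ones. We shall find $\nu=\nu_n$ such that

$$\sup_{|s-1|\le\eta}|S(P,s;Q)-S(P,1;Q)|=o_p(\nu), \tag{A.2}$$

$$\nu^{-1}S(P,1;Q)\longrightarrow G(P;Q)\quad\text{in finite-dimensional distributions}. \tag{A.3}$$

Up to an additive constant and a positive factor, the criterion (3) at $rP$ equals $-\nu^{-1}\int_0^1S(tP,\widehat s;P)\,dt$. The integrand is monotone in $t$, so Riemann sums show that the criterion converges in finite-dimensional distributions to
$$\mathcal M(P)=-\int_0^1G(tP;P)\,dt .$$
By the first convexity fact, it then suffices to identify the unique minimizer of $\mathcal M$.

*Step 2. The predictor when $\lambda_n\to\infty$.* Suppose $\sup|m|+\lambda_n^{-1/2}=O(\bar r)$ with $\bar r\to0$. Outside an event of probability $O(e^{-c'\lambda_n})$, the donors of a point $v$ form a regular array with a fixed constant.

For kernel weights this is Bernstein's inequality for Poisson sums. For nearest neighbor weights, the same inequality first gives $h/2\le H(v)\le2h$. It is then applied to the moment matrix of the complete cases within $h/4$ of $v$, for which $K(z_j)$ is bounded below.

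Moreover, $H(v)/h\to1$ and $\lambda_n^{-1}\sum K(z_j)U(z_j)U(z_j)^T\to\int KUU^T$ in probability. Put $w_j=0$ outside $D(v)$. Using **N4** for nearest neighbor weights, we get
$$\sum_{\delta_j=1}\big\{\lambda_nw_j-K^*((x_j-v)/h)\big\}^2=o_p(\lambda_n).$$
Since **P2** concerns arbitrary regular sequences, it can be applied conditionally on the design. Set undefined predictions to zero for the moment. Uniformly in $v$,

$$\widehat m_S(v)=\frac1{\lambda_n}\sum_{\delta_j=1}K^*\Big(\frac{x_j-v}h\Big)\chi(\varepsilon_j)+\int K^*(z)m(v+hz)\,dz+o_p(\bar r), \tag{A.4}$$

$$E\min(|\widehat m_S(v)|,1)^4=O(\bar r^4). \tag{A.5}$$

Here and below, uniformity in $v$ refers to the probabilities and moments. No supremum of the random errors over $v$ is taken.

*Step 3. Cases (c) and (d).* Take $\nu=Nr^\alpha$. Then $\sqrt N/\nu\to\theta$, where $\theta=1$ if $\alpha=1$, $\theta=\theta_2^\alpha$ in (d) with $0<\alpha<1$, and $\theta=0$ otherwise. Put $\mu_0=\mu$ in (c) and $\mu_0=0$ in (d). Since $r\le N^{-1/2}$ eventually, Lemma A.2 gives, uniformly in $s$,

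$$S^0(P,s;Q)=\sum_{\delta_j=1}(LQ)(u_j)\psi(\varepsilon_j)+ANr\int LQ(\mu_0-P)+o_p(\sqrt N). \tag{A.6}$$

Let $rY_n(u)$ be the sum of the first two terms of (A.4) at $v=\gamma u$, with $\bar r=r$. In (d), let $Y$ be the constant field $Y_0$. We claim that $Y_n\to Y$ in distribution in $L^2(B)$, jointly with
$$N^{-1/2}\sum_{\delta_j=1}(LQ)(u_j)\psi(\varepsilon_j)\longrightarrow\int LQ\,dW_\psi .$$

The means converge by **N5**. The centered linear functionals are Poisson sums with uniformly small terms. Their covariances converge, by the continuity of translations and dilations in $L^2$, so they are jointly asymptotically normal. In (d), their covariance with the last display is $O(\sqrt{N/\lambda_n})\to0$. Finally, $E\int_BY_n^2\to E\int_BY^2$. Together with the convergence of the second moment of each coordinate in an orthonormal basis, this gives tightness and proves the claim.

Next put
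$$e_n(u)=\sup_{|s-1|\le\eta}\Big|r^{-\alpha}\psi\Big(\frac{\widehat m_S(\gamma u)-rP(u)}s\Big)-c\,[Y_n(u)-P(u)]^\alpha\Big|,$$
where the first term is zero for an omitted record. By (A.4) and **N2**, $e_n(u)\to0$ in probability, uniformly in $u\in B$. For $\alpha=0$ we use here that $Y_n(u)$ is asymptotically normal with positive variance.

Since $|\psi(t)|\le C\min(|t|,1)^\alpha$, (A.5) gives uniform integrability. Hence $\sup_uEe_n(u)\to0$, and
$$N^{-1}\sum_{\delta_i=0}L(u_i)e_n(u_i)=o_p(1).$$
For the predictor $T_s$, include its scale in the supremum that defines $e_n$. Proposition 3.1a) gives the same conclusion, and $e_n$ still depends only on the complete cases.

Given the complete cases, a Poisson mean and variance calculation replaces the sum over incomplete cases by an integral. Uniformly in $s$,
$$\nu^{-1}S^1(P,s;Q)=\omega c\int LQ\,[Y_n-P]^\alpha+o_p(1).$$
The functional on the right is continuous on $L^2(B)$ if $\alpha>0$. If $\alpha=0$, it is almost surely continuous at $Y$, because $\{u:Y(u)=P(u)\}$ is almost surely a null set. Thus (A.2) and (A.3) hold, and up to an additive constant
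$$\mathcal M(P)=-\theta\int LP\,dW_\psi+\mathbb 1_{\{\alpha=1\}}\frac A2\int L(\mu_0-P)^2+\frac{\omega c}{1+\alpha}\int L|Y-P|^{1+\alpha}.$$
For $\alpha>0$ this function is strictly convex and coercive. For $\alpha=0$, uniqueness follows from Lemma A.3 in (c) and is immediate in (d). Minimization gives the stated limits.

*Step 4. Cases (a) and (b) when $m\equiv0$.* Now $r=N^{-1/2}$ and $\kappa_n\to\infty$. Put $\lambda_*=1$ in (a) and $\lambda_*=\lambda_n$ in (b), and let
$$\nu^2=N\lambda_*^{1-\alpha}.$$
Until Step 6 we omit the records with $H(x_i)>Rh$, for a fixed $R\ge2$, and do the same in the Poisson model of part (a). This changes nothing for kernel weights. In (b) it affects each record with exponentially small probability, so (A.4) and (A.5) remain valid with $\bar r=\lambda_n^{-1/2}$. Write $\Psi_n(v)=\psi(\widehat m_S(v))$, with value zero for an omitted record. By **P1** and symmetry, $\Psi_n(v)$ is centered given the design.

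Partition $\mathbb R^d$ into cubes of volume $\lambda_*/(ng)$. Only $O(N/\lambda_*)$ of them meet the ball of radius $4\gamma$. Their contributions to $S$ have a bounded range of dependence, so the cubes split into a bounded number of classes within which the contributions are independent. If $\Delta(v)\ge0$ depends only on the complete cases, Hölder's inequality gives

$$E\Big(\sum_{\delta_i=0,\ x_i\in\text{cube}}\Delta(x_i)\Big)^j\le C\lambda_*^j\sup_vE\Delta(v)^j,\qquad j=2,4. \tag{A.7}$$

*Small perturbations.* In (b), $\sqrt{\lambda_n}\,\widehat m_S(v)$ has a nondegenerate normal limit. In (a), the rescaled process of complete cases and responses converges in total variation, on bounded sets, to the process in the statement. There the limiting predictor has no atoms where it is defined. Indeed, by **P1** each level set of $T$ meets every line with direction $(1,\dots,1)$ in one point, and so is Lebesgue null.

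Let $\Delta(v)$ be zero for an omitted record, and otherwise
$$\Delta(v)=\sup\big\{|\psi((\widehat m_S(v)-t)/s)-\Psi_n(v)|:\ |t|\le Cr,\ |s-1|\le\eta\big\}.$$
Since $r\sqrt{\lambda_*}\to0$, the preceding facts, **N2** and (A.5) give $\sup_vE\Delta(v)^2=o(\lambda_*^{-\alpha})$. By (A.7),

$$\mathrm{Var}\{S^1(P,1;Q)-S^1(0,1;Q)\}=o(\nu^2). \tag{A.8}$$

The process $S^1(0,s;Q)-S^1(0,1;Q)$ is centered. Within each cube, separate the terms that increase in $s$ from those that decrease. Lemma A.1 and (A.7) show that its supremum is $o_p(\nu)$. The complete cases obey (A.6) with $\mu_0=0$. We conclude that (A.2) holds for $P=0$, and that $\nu^{-1}\{S(P,1;Q)-S(0,1;Q)\}$ is a deterministic sequence plus $o_p(1)$.

*Covariances.* For a bounded compactly supported $a$ and an odd $\varphi\in L^2(F_0)$, write
$$\Sigma(a,\varphi)=\sum_{\delta_j=1}a(u_j)\varphi(\varepsilon_j).$$
Put $J=LQ$. The moment formulas for Poisson sums give

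$$\begin{aligned}\mathrm{Var}\,S^1(0,1;Q)={}&\omega N\int J^2(u)\,E\Psi_n^2(\gamma u)\,du\\&+\omega^2N\lambda_n\iint J(u)J(u+z/\kappa_n)\,E[\Psi_n(\gamma u)\Psi_n(\gamma u+hz)]\,dz\,du+o(\nu^2),\end{aligned}$$

$$\mathrm{Cov}\big(S^1(0,1;Q),\Sigma(a,\varphi)\big)=\omega N\int J(u)a(u)\,E\Big[\Psi_n(\gamma u)\sum_{j\in D(\gamma u)}\varphi(\varepsilon_j)\Big]du+o(\nu\sqrt N).$$

In the first formula, the double integrand vanishes for $|z|>2R$. In the second, we replaced $a(u_j)$ by $a(u)$, using the Cauchy–Schwarz inequality and the continuity of translations in $L^2$. The sum over donors can be extended to all complete cases within $Rh$ without changing the expectation.

In (a), these expectations converge to their counterparts in the limiting Poisson model. This follows from the total variation convergence, after approximating $\varphi$ in $L^2(F_0)$ by bounded continuous odd functions.

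In (b), put $\varsigma=\tau\|K^*\|$. The expansion (A.4), the central limit theorem and (A.5) give, uniformly in $v$,
$$\lambda_n^\alpha E[\Psi_n(v)\Psi_n(v+hz)]\to c^2\varsigma^{2\alpha}E\big([\xi_0]^\alpha[\xi_z]^\alpha\big),$$
$$\lambda_n^{(\alpha-1)/2}E\Big[\Psi_n(v)\sum_{j\in D(v)}\varphi(\varepsilon_j)\Big]\to c\,\varsigma^{\alpha-1}E|\xi_0|^{1+\alpha}\,E[\chi(\varepsilon)\varphi(\varepsilon)].$$

By **N6**, $E[\psi\ell]=A$. Also $E[\chi\ell]=1$. To see this, take a regular array with $a_j=0$, $\sigma_j=1$ and $r=k^{-1/2}$, and add $k^{-1/2}$ to every response. By **P2** and Le Cam's third lemma, subsequential limit laws of $\sqrt k\,T$ are shifted by $E[\chi\ell]$. By **P1** they are shifted by 1.

Put $\Lambda(a)=N^{-1/2}\Sigma(a,\ell)$, and replace $S^0(0,1;Q)$ by $\Sigma(J,\psi)$, as (A.6) allows. The variance of $\nu^{-1}S(0,1;Q)$ and its covariance with $\Lambda(a)$ then converge to

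$$V\int L^2Q^2\qquad\text{and}\qquad A_*\int LQa . \tag{A.9}$$

In (a), $V$ and $A_*$ are as in the statement, with the truncation at $R$. The expectation in $A_*$ is the derivative at $t=0$ of $E[\psi(\widehat m_S(0)+t);\ \text{record kept}]$. This function is nondecreasing, so $A_*\ge A$. In (b) with $\alpha=1$,
$$V=E(\psi+\omega c\chi)^2,\qquad A_*=A+\omega c .$$
In (b) with $\alpha<1$, the complete cases contribute $o_p(\nu)$, and
$$V=\omega^2c^2\varsigma^{2\alpha}\int E\big([\xi_0]^\alpha[\xi_z]^\alpha\big)dz,\qquad A_*=\omega c\,\varsigma^{\alpha-1}E|\xi_0|^{1+\alpha}.$$

*Normality.* Multiply the contribution of each cube to $\nu^{-1}S(0,1;Q)$ by $(N/\lambda_*)^{1/2}$. By (A.5) and (A.7), the resulting centered variables have bounded fourth moments. The same holds for $\Lambda(a)$ after truncating $\ell$, which causes an arbitrarily small $L^2$ error. Since $N/\lambda_*\to\infty$, the central limit theorem for fields with a bounded range of dependence applies (Chen and Shao, 2004). The variables $\nu^{-1}S(0,1;Q)$ and $\Lambda(a)$ are therefore jointly asymptotically normal, with the moments (A.9).

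*Step 5. Moving away from $m\equiv0$.* Suppose $\sqrt N\,m(\gamma\,\cdot)\to a$ uniformly, with all these functions supported in $4B$. By **N6**, the law of the sample is contiguous to that under $m\equiv0$, with log likelihood ratio
$$\Lambda(a)-\tfrac12\|a\|^2E\ell^2+o_p(1)$$
(Hájek and Šidák, 1967, Chapter VI).

By **P1**, $S(P,s;Q)$ equals $S(0,s;Q)$ computed from the responses $y_j-rP(u_j)\mathbb 1_{4B}(u_j)$. Under $m\equiv0$, these responses have a contiguous law, with $a=-P\mathbb 1_{4B}$. So (A.2) holds for every $P$. By Le Cam's third lemma, the limit law of $\nu^{-1}S(P,1;Q)$ is that of $\nu^{-1}S(0,1;Q)$ shifted by $-A_*\int LQP$. Their difference is asymptotically deterministic by Step 4, and hence
$$\nu^{-1}S(P,1;Q)=\nu^{-1}S(0,1;Q)-A_*\int LQP+o_p(1).$$

The actual model is contiguous as well, with $a=\mu\mathbb 1_{4B}$. This expansion and (A.2) therefore hold in it. The third lemma gives (A.3) with
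$$G(P;Q)=\sqrt V\int LQ\,dW+A_*\int LQ(\mu-P),$$
where $W$ is a standard white noise. The unique minimizer of $\mathcal M$ has the value $\int L^*\mu+A_*^{-1}\sqrt V\int L^*dW$ at zero, as asserted.

*Step 6. Removing the truncation for nearest neighbor weights.* Here $\lambda_n\ge1/|B|$, and $P(H(v)>2^jh)\le\exp(-c'2^{jd}\lambda_n)$ for $j\ge1$. Under $m\equiv0$, let $S_j(s)$ be the part of the untruncated $S^1(0,s;Q)$ that comes from records with $2^jh<H(x_i)\le2^{j+1}h$. It is centered.

Use cubes of side $2^jh$, with a constant times the number of such records as envelope. Lemma A.1 gives
$$E\sup_s|S_j(s)|^2\le CN(1+2^{jd}\lambda_n)\exp(-c'2^{jd}\lambda_n).$$
Since $\nu^2\ge N$, the omitted part divided by $\nu$ tends to zero in $L^2$ as $R\to\infty$ along powers of two, uniformly in large $n$. Contiguity and **P1** give the corresponding statement in probability, for every $P$ and in the actual model.

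In (b), the limits do not depend on $R$. In (a), the truncated $V$ and $A_*$ converge to those in the statement by dominated convergence. Indeed, predictions with disjoint donor sets are conditionally independent and centered, so
$$|E[\Psi(0)\Psi(z)]|\le C\,P(H(0)\ge|z|/2),$$
with or without truncation, and this bound is integrable. □

PROOF OF PROPOSITION 4.2.1. We use Cramér's theorem: if a sum of independent variables is normal, each summand is normal or constant.

i) $P^\dagger(0)$ is a continuous function of a nondegenerate Gaussian vector. This function is positively homogeneous of degree $1/\alpha$ and is not identically zero. Thus $P(|P^\dagger(0)|>t)\ge\exp(-Ct^{2\alpha})$ for large $t$, so $P^\dagger(0)$ is neither normal nor constant. It is independent of $Y_0$.

ii) Write $Y=Z+b$, where $Z$ is a centered stationary Gaussian field and $b(u)=\int\kappa^dK(\kappa(v-u))\mu(v)\,dv$. Then $\Theta$ is the point at which
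$$F_b(t)=\int L\,[Z+b-t]^\alpha$$
changes sign. Adding a constant to $\mu$ only shifts $\Theta$, so the condition $\mu(0)=0$ can be ignored. Suppose that $\Theta$ is normal for all smooth $\mu$.

The corresponding drifts $b$ are dense in $L^2(B)$. Indeed, a function orthogonal to all of them has zero convolution with $K(\kappa\,\cdot)$. It must then vanish, because both Fourier transforms are entire.

Choose distinct points $u_1,u_2$ in the support of $L(u)\,du$. Take disjoint sets $B_1,B_2$ of $L$–mass $\epsilon$ that shrink to these points as $\epsilon\to0$. Divide the rest of $B$ into $B_+$ and $B_-$, with the mass of $B_-$ exceeding that of $B_+$ by $\epsilon M^{-\alpha}$. Put $b=\pm M$ on $B_\pm$, and $b=0$ on $B_1\cup B_2$.

Since $\alpha<1$, we have $E\big|[Z(u)-t\pm M]^\alpha\mp M^\alpha\big|\to0$ as $M\to\infty$. Let $\epsilon\to0$, with $M\to\infty$ fast enough. The mean square continuity of $Z$ gives, for every rational $t$,
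$$\epsilon^{-1}F_b(t)\xrightarrow{\ p\ }[Z(u_1)-t]^\alpha+[Z(u_2)-t]^\alpha-1 .$$
Each $F_b(t)$ is continuous in probability in $b\in L^2(B)$. By a diagonal argument, the same convergence holds along drifts that come from smooth $\mu$.

The right side changes sign at a single point, which is therefore a weak limit of normal variables. This point equals $\bar Z-\phi(D)$, where $\bar Z$ and $D$ are half the sum and half the difference of $Z(u_1)$ and $Z(u_2)$. These two variables are independent and nondegenerate. If $\alpha=0$, then $\phi(D)=|D|$. Otherwise $\phi=\phi(D)$ solves
$$[\phi+D]^\alpha+[\phi-D]^\alpha=1 .$$
In both cases $\phi\ge0$, and $\phi(D)\to\infty$ as $|D|\to\infty$. So $\phi(D)$ is neither normal nor constant, which contradicts Cramér's theorem.

iii) In distribution, $Y(u)=\tau\sqrt\kappa\,Z(\kappa u)$, where $Z(t)=\{W(t+1)-W(t-1)\}/2$ and $W$ is a Brownian motion. Since $\kappa\le1$, the process
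$$X(t)=Z(t-\kappa)-Z(-\kappa),\qquad 0\le t\le2\kappa,$$
is a Brownian motion with variance $t/2$. The variable $\bar Z=\{Z(-\kappa)+Z(\kappa)\}/2$ has covariance $(2-\kappa)/4$ with every $Z(t)$, $|t|\le\kappa$. It is thus independent of $X$, with variance $(2-\kappa)/4$. Writing $\mathrm{med}(X)$ for the median of the occupation measure of $X$, we have
$$\Theta\ \overset{\mathcal D}=\ \tau\sqrt\kappa\,\big\{\bar Z+\mathrm{med}(X)-\tfrac12X(2\kappa)\big\}.$$

The identity of Dassios (1996) states that, for independent copies $X_1,X_2$ of $X$,
$$\big(\mathrm{med}(X),\,X(2\kappa)\big)\overset{\mathcal D}=\Big(\sup_{[0,\kappa]}X_1+\inf_{[0,\kappa]}X_2,\ X_1(\kappa)+X_2(\kappa)\Big).$$
By the theorem of Pitman (1975), each of $2\sup_{[0,\kappa]}X_1-X_1(\kappa)$ and $X_2(\kappa)-2\inf_{[0,\kappa]}X_2$ is distributed as $\sqrt{\kappa/2}\,R$. This gives the formula. Since $R$ is neither normal nor constant, $\Theta$ is not normal. □

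## References

[1] Abadie, A. and Imbens, G. W., 2006. Large sample properties of matching estimators for average treatment effects. Econometrica 74, 235–267.

[2] Boente, G., González–Manteiga, W. and Pérez–González, A., 2009. Robust nonparametric estimation with missing data. J. Statist. Plann. Inference 139, 571–592.

[3] Breuer, P. and Major, P., 1983. Central limit theorems for non-linear functionals of Gaussian fields. J. Multivariate Anal. 13, 425–441.

[4] Chen, L. H. Y. and Shao, Q.-M., 2004. Normal approximation under local dependence. Ann. Probab. 32, 1985–2028.

[5] Chichignoud, M. and Lederer, J., 2014. A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. Bernoulli 20, 1560–1599.

[6] Chu, C. K. and Cheng, P. E., 1995. Nonparametric regression estimation with missing data. J. Statist. Plann. Inference 48, 85–99.

[7] Dassios, A., 1996. Sample quantiles of stochastic processes with stationary and independent increments. Ann. Appl. Probab. 6, 1041–1043.

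[8] Davis, R. A., Knight, K. and Liu, J., 1992. M-estimation for autoregressions with infinite variance. Stochastic Process. Appl. 40, 145–180.

[9] González–Manteiga, W. and Pérez–González, A., 2004. Nonparametric mean estimation with missing data. Comm. Statist. Theory Methods 33, 277–303.

[10] Hájek, J. and Šidák, Z., 1967. *Theory of Rank Tests*, Academic Press, New York.

[11] Hjort, N. L. and Pollard, D., 1993. Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

[12] Jurečková, J., 1969. Asymptotic linearity of a rank statistic in regression parameter. Ann. Math. Statist. 40, 1889–1900.

[13] Lin, Z., Ding, P. and Han, F., 2023. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. Econometrica 91, 2187–2217.

[14] Luo, S., Zhang, C.-Y. and Xu, F., 2014. The local linear M-estimation with missing response data. J. Appl. Math. 2014, Article 398082.

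[15] Pitman, J. W., 1975. One-dimensional Brownian motion and the three-dimensional Bessel process. Adv. Appl. Probab. 7, 511–526.

[16] Pollard, D., 1990. *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics, Hayward.

[17] Shao, J. and Wang, H., 2008. Confidence intervals based on survey data with nearest neighbor imputation. Statist. Sinica 18, 281–297.

[18] Young, E. H., Shah, R. D. and Samworth, R. J., 2026. Outrigger local polynomial regression. arXiv:2603.11282.
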